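# Approximate Inference and Dense Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fulk and Jain showed that one inductive inference machine approximates every recursive function. Gao, Stephan and Zilles combined approximation with $\mathbf{Bc}^*$-identification and partial identification. These criteria allow the set of permanently correct predictions to be very sparse. It is shown here that, with probability arbitrarily close to 1, a probabilistic machine can meet all three criteria and make this set have upper density 1 under every recursive encoding of experiments. A deterministic machine can do so for any effective family of encodings, but not for all encodings. The lower densities that can be guaranteed, as a function of the least program for the target, are then determined exactly. The optimum is reached by a machine that never gives up a correct prediction.

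## 1 Introduction

A science that never reaches a final theory may still make progress, in that more and more experiments come to be predicted correctly by all of its later theories. Inductive inference gives this idea a mathematical form. Experiments and outcomes are numbers, a phenomenon is a recursive function, and a scientist is a machine that conjectures programs.

No machine converges to a correct program on every recursive function (Gold (1967)), but some weaker goals can be met on the whole class. Harrington showed this for $\mathbf{Bc}^*$-identification (see Case and Smith (1983)), and Osherson, Stob and Weinstein (1986) for partial identification. Fulk and Jain (1994) formalized progress in the above sense as **Ap**-identification. Their main result, Theorem 4 of that paper, is that one machine **Ap**-identifies all recursive functions. They conjectured that no such machine also $\mathbf{Bc}^*$-identifies them. Gao, Stephan and Zilles (2015) refuted this with a machine that meets all three criteria. Theirs is the strongest form of the theorem known to us.

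Neither theorem says how many experiments are permanently predicted, beyond there being infinitely many. Fulk and Jain observed that the density of these experiments can be made positive for each function, and proved in their Theorem 13 that no positive constant serves for all functions. They also pointed out that density depends on the encoding of experiments, whereas **Ap** was designed not to.

We strengthen these theorems in two directions. The first removes the dependence on encodings. With probability $1-\epsilon$, one probabilistic machine meets all three criteria on all recursive functions, and from some time on is always right on a set that has upper density 1 under *every* recursive encoding. A deterministic machine does the same for any effective family of encodings (Theorem 6). For the statement about all encodings, randomness is necessary, $\epsilon$ cannot be 0, and upper density cannot be replaced by lower density (Theorem 7). Probability 1 is attainable for **Ap**-identification with upper densities tending to 1 (Theorem 9).

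The second direction settles the question of lower density under a fixed encoding. Density $\delta(e)$ can be guaranteed for all functions having a program at most $e$, for all large $e$, exactly when $\delta$ is eventually bounded by the tails of a convergent limit recursive series (Theorems 11 and 12). Up to a constant factor there is a best such bound. It tends to 0 more slowly than every limit recursive sequence that decreases to 0.

## 2 Notation

We write $N$ for the natural numbers and $\mathcal R$ for the total recursive functions. Fix an acceptable numbering $\varphi$ with a Blum complexity measure $\Phi$. The least program for $f$ is $\mathrm{MinProg}(f)$. *Limit recursive* means recursive in the halting problem $K$. We write $A\subseteq^* B$ if $A-B$ is finite, and $=^*$ for equality of sets or partial functions with finitely many exceptions. We put $\max(\emptyset)=0$.

The variables $\rho,\sigma,\tau$ denote finite sequences of numbers, viewed as finite functions. The length of $\sigma$ is $|\sigma|$, its extension by zeros is $\sigma0^\infty$, and $f[n]=(f(0),\ldots,f(n-1))$. Two partial functions are *compatible* if they agree wherever both are defined.

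An *encoding* is a recursive permutation $\pi$ of $N$, where $\pi(y)$ is the experiment with code $y$. Encodings $\pi_0,\pi_1,\ldots$ form an *effective family* if $\pi_j(y)$ is recursive in $j$ and $y$. The *lower density* $\mathbf d_\pi(A)$ and the *upper density* $\overline{\mathbf d}_\pi(A)$ are the lower and upper limits of
$$\frac{\mathrm{card}(\{y<m\mid \pi(y)\in A\})}{m}\qquad(m\to\infty).$$
The subscript is omitted for the identity. Densities taken under all recursive permutations were studied by Astor (2015). The *uniform density* $\mathbf{ud}(A)$ of Royer (1986) is the limit, as $m\to\infty$, of the infimum of $\mathrm{card}(A\cap I)/\mathrm{card}(I)$ over finite intervals $I\subseteq N$ of length at least $m$.

Every infinite, coinfinite recursive set has density 1 under some encoding: list its complement at the square positions and the set itself at the others.

## 3 Preliminaries

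An *inductive inference machine* (IIM) $\mathbf M$ computes a program $\mathbf M(\sigma)$, its *conjecture*, from each $\sigma$. A *probabilistic* IIM may also read a sequence of fair coin tosses, which is fixed throughout a run. Its conjectures are ordinary programs with no access to the coins. Deterministic machines are a special case. We write $\Pr$ and $\mathrm E$ for probability and expectation over the tosses.

If a probabilistic machine diverges, we regard its conjecture as nowhere defined. Divergence can be avoided by repeating the latest conjecture while the next is being computed. The probability of an event such as $\varphi_{\mathbf M(\tau)}(x){\downarrow}<z$ can be effectively approximated from below.

**Definition 1** (Case and Smith (1983); Osherson, Stob and Weinstein (1986))

(a) $\mathbf M$ $\mathbf{Bc}^*$-*identifies* $f$ iff $\varphi_{\mathbf M(f[n])}=^*f$ for all large $n$.

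(b) $\mathbf M$ *partially identifies* $f$ iff exactly one program occurs infinitely often among the $\mathbf M(f[n])$, and that program computes $f$.

**Definition 2** (Fulk and Jain (1994)) $\mathbf M$ **Ap**-*identifies* $f$ iff there are sets $S_0^f\subseteq S_1^f\subseteq\cdots$ with union $N$ such that $\varphi_{\mathbf M(f[n])}$ agrees with $f$ on $S_n^f$ for each $n$, and infinitely many of the differences $S_{n+1}^f-S_n^f$ are infinite.

**Definition 3** For a given $\mathbf M$, put
$$A_n^f=\{x\mid\varphi_{\mathbf M(f[n])}(x)=f(x)\},\qquad C_n^f=\bigcap_{m\ge n}A_m^f .$$
The sets $C_n^f$ are the *cores* of $\mathbf M$ on $f$. The limits as $n\to\infty$ of $\mathbf d_\pi(C_n^f)$, $\overline{\mathbf d}_\pi(C_n^f)$ and $\mathbf{ud}(C_n^f)$ are denoted by $\mathbf D_\pi(\mathbf M,f)$, $\overline{\mathbf D}_\pi(\mathbf M,f)$ and $\mathbf{UD}(\mathbf M,f)$.

The cores increase with $n$, and any sets as in Definition 2 satisfy $S_n^f\subseteq C_n^f$. Conversely, density statements about cores transfer to suitable sets $S_n^f$.

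**Lemma 4** *Suppose the cores of $\mathbf M$ on $f$ have union $N$ and one of them is infinite. Then $\mathbf M$ **Ap**-identifies $f$. Moreover, $S_n^f$ can be chosen to have the same uniform density as $C_n^f$, and the same lower and upper densities under every encoding.*

PROOF. List all encodings, noneffectively, as $\pi_0,\pi_1,\ldots$. In an infinite core choose $x_0,x_1,\ldots$ with $x_{k+1}>2x_k$ and $\pi_j^{-1}(x_k)>2^k$ for $j\le k$. Removing any of these points affects none of the densities. Partition them into infinite sets $X_0,X_1,\ldots$, and take $S_n^f=C_n^f-\bigcup_{i>n}X_i$. □

Thus $\mathbf D$ and $\mathbf{UD}$ are the quantities that the criteria $\mathbf{DAp}^d$ and $\mathbf{UDAp}^d$ of Fulk and Jain require to be at least $d$.

A set of binary strings is *dense* if every string has an extension in it. An infinite binary sequence is *weakly 1-generic* if it has a prefix in every dense r.e. set. We need the following known fact, which goes back to Kurtz (1981). We include its proof by the "fireworks" method; see Rumyantsev and Shen (2014).

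**Lemma 5** *For each $\epsilon>0$, some probabilistic algorithm prints a weakly 1-generic sequence with probability at least $1-\epsilon$.*

PROOF. Let $W_j$ be the $j$-th r.e. set of strings, and take $c\in N$ with $2^{1-c}\le\epsilon$. Requirement $j$ has a number $r_j$, chosen independently and uniformly below $2^{j+c}$, and a string $\beta_j$, initially empty. Visit the requirements in a fixed recursive order, each infinitely often, and print a 0 after each visit.

Requirement $j$ *acts* at a visit if it has not retired and an extension of $\beta_j$ has by then appeared in $W_j$. In each of its first $r_j$ actions it resets $\beta_j$ to the current output. In its next action it suspends everything else until an extension of the current output appears in $W_j$. It then extends the output to that string and retires.

If no wait is infinite, every requirement with dense $W_j$ retires, so the output is weakly 1-generic. Fix all $r_i$ with $i\ne j$, and suppose that $r_j=r$ makes $j$ wait forever with current output $\gamma$. For any larger $r_j$ the run is the same up to that moment. Then $\beta_j$ becomes $\gamma$, and $j$ never acts again. So at most one value of $r_j$ makes $j$ wait forever, and the probability of failure is at most $\sum_j2^{-j-c}\le\epsilon$. □

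## 4 Approximation of Recursive Functions under All Encodings

**Theorem 6**

(a) *For each $\epsilon>0$ there is a probabilistic IIM $\mathbf M$ for which, with probability at least $1-\epsilon$, the following holds for all $f\in\mathcal R$ simultaneously. $\mathbf M$ **Ap**-identifies, $\mathbf{Bc}^*$-identifies and partially identifies $f$, and there is an $n$ such that*
$$\overline{\mathbf d}_\pi(C_n^f)=1\quad\text{for every encoding }\pi.$$
*Indeed, for every $g\in\mathcal R$, this one core contains $[x,g(x)]$ for infinitely many $x$.*

(b) *For each effective family $\pi_0,\pi_1,\ldots$ there is a deterministic IIM that **Ap**-identifies, $\mathbf{Bc}^*$-identifies and partially identifies every $f\in\mathcal R$, and has on each such $f$ a core of upper density 1 under every $\pi_j$.*

PROOF. Both parts use one construction. Each conjecture has a default program, which it follows unless a smaller program looks promising. This device, and the use of the stages at which a program makes progress, are adapted from Gao, Stephan and Zilles (2015), who build on Harrington's machine. We add two parameters. A recursive, nondecreasing function $w$ from $N$ onto $N$ makes a whole block of experiments share a stage. A sequence $t_0<t_1<\cdots$ fixes the times at which the conjecture may change.

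*The conjectures.* Let $L(i,s)$ be the largest $y\le s$ such that $\Phi_i(z)\le s$ for all $z<y$. Say that $i$ *advances* at $s$ if $L(i,s+1)>L(i,s)$. This happens infinitely often iff $\varphi_i$ is total. Call $i$ *eligible* for $(\sigma,x)$ if, with $s=w(x)$,

- $\varphi_i(z)=\sigma(z)$ for all $z<\min(L(i,s),|\sigma|)$, and
- either $L(i,s)\ge|\sigma|$ or $i$ advances at $s$.

Eligibility is decidable. Fix $f\in\mathcal R$ and let $e=\mathrm{MinProg}(f)$. Let $V$ be the infinite set of stages at which $e$ advances, and let $T(k)$ be the least $x$ with $L(e,w(x))\ge k$. The function $T$ is recursive and nondecreasing. We use three facts.

(E1) If $i$ is eligible for $(\tau,x)$ and $\sigma\subseteq\tau$, then $i$ is eligible for $(\sigma,x)$.

(E2) If $\varphi_i\ne f$ and $k$ is large enough, then $i$ is not eligible for $(f[k],x)$ for any $x\ge k$.

(E3) The program $e$ is eligible for $(f[k],x)$ whenever $x\ge T(k)$ or $w(x)\in V$.

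Facts (E1) and (E3) follow from the definition. For (E2), if $\varphi_i$ is not total, then $L(i,\cdot)$ is bounded and $i$ advances finitely often. If it is total, then a disagreement with $f$ lies below $\min(L(i,w(k)),k)$ for all large $k$.

Let $H$ be a one-to-one recursive function such that
$$\varphi_{H(p,\sigma)}(x)=\begin{cases}\sigma(x),&\text{if }x<|\sigma|;\\ \varphi_i(x),&\text{if }x\ge|\sigma|\text{ and }i\text{ is the least program}<p\text{ eligible for }(\sigma,x);\\ \varphi_p(x),&\text{if }x\ge|\sigma|\text{ and there is no such program.}\end{cases}$$

*The machine.* Before time $t_0$ the machine conjectures program 0. Step $s$ takes place on input $f[t_s]$ and selects a program $p_s$. Put
$$k_s(p)=\max(\{t_{r+1}\mid r<s\text{ and }p_r<p\}).$$
This number is at most $t_s$ and is nondecreasing in both $s$ and $p$. A program $p<t_s$ *passes* at step $s$ if, for $k=k_s(p+1)$, it is eligible for $(f[k],x)$ for some $x$ with $k\le x\le t_s$. Let $p_s$ be the least program that passes, or $t_s$ if none does. For $t_s\le n<t_{s+1}$ let
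$$\mathbf M(f[n])=H(p_s,f[k_s(p_s)]).$$

*Verification for arbitrary parameters.* If some $i<e$ were selected infinitely often, then $k_s(i+1)$ would tend to infinity and $i$ would pass infinitely often, contrary to (E2). So there are $s_0$ and $k^*$ such that $p_s\ge e$ and $k_s(e)=k^*$ for all $s\ge s_0$. Furthermore,
$$\text{no }i<e\text{ is eligible for }(f[k],x)\text{ when }x\ge k\ge k^*.\tag{1}$$
Otherwise, since $k_s(i+1)\le k^*$, fact (E1) would make $i$ pass at every large step, contrary to $p_s\ge e$.

The program $e$ is selected infinitely often. If it were not, $k_s(e+1)$ would be eventually constant. By (E3), $e$ would then pass, and so be selected, at every large step. It follows that $k_s(e+1)\to\infty$.

Let $s\ge s_0$ and $k=k_s(p_s)$, so that $k\ge k^*$.

Case 1: $p_s=e$. The conjecture is $H(e,f[k^*])$, which computes $f$ by (1).

Case 2: $p_s>e$. By (1) and (E3), the conjecture is correct at $x$ whenever
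$$x<k,\quad\text{or}\quad x\ge T(k),\quad\text{or}\quad w(x)\in V.\tag{2}$$

In Case 2 we have $k\ge k_s(e+1)$, which tends to infinity. Hence each conjecture of Case 2 occurs only finitely often, and the cores have union $N$. The two cases show that $\mathbf M$ partially identifies and $\mathbf{Bc}^*$-identifies $f$. The core $C=C^f_{t_{s_0}}$ contains the infinite set $w^{-1}(V)$, so Lemma 4 gives **Ap**-identification. We also have
$$[T(t_s),\,t_{s+1})\subseteq C\quad\text{whenever }s\ge s_0\text{ and }p_s=e.\tag{3}$$
To see this, consider a step $r\ge s_0$ that falls under Case 2. If $r<s$, then $k_r(p_r)\le t_s$, and the second alternative in (2) applies throughout the interval. If $r>s$, then $k_r(p_r)\ge t_{s+1}$, and the first alternative applies.

*Part (a).* Take $w(x)=x$. Let $t_0<t_1<\cdots$ be the positions of the ones in the sequence $X$ printed by the algorithm of Lemma 5. Suppose that $X$ is weakly 1-generic, so that in particular it has infinitely many ones. This event does not depend on $f$.

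Fix $f,g\in\mathcal R$ and $m\ge s_0$. Note that $p_s$ is computed from $f$ and $t_0,\ldots,t_s$ alone. Let $G$ consist of the binary strings whose ones occupy positions $t_0<\cdots<t_{s+1}$, for some $s\ge m$, such that
$$p_s=e\quad\text{and}\quad t_{s+1}>g(\max(t_s,T(t_s))).$$
Here $p_s$ is computed from the positions in the string, so $G$ is recursive. It is also dense. Given a string, append ones until one of the new ones marks a step $s\ge m$ with $p_s=e$. This must happen, since $e$ is selected infinitely often for every choice of times. Then append enough zeros and a final one.

So $X$ has a prefix in $G$. By (3), $[x,g(x)]\subseteq C$ for $x=\max(t_s,T(t_s))\ge m$. As $m$ can be arbitrarily large, there are infinitely many such $x$.

Given an encoding $\pi$, take $g(x)=\max(\{\pi(y)\mid y\le x^2\})$. The interval $[x,g(x)]$ contains all but at most $x$ of $\pi(0),\ldots,\pi(x^2)$. Hence $\overline{\mathbf d}_\pi(C)=1$.

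*Part (b).* Take $t_s=s$. Put $m_0=0$ and
$$m_{s+1}=1+\max(\{m_s\}\cup\{\pi_j(y)\mid j\le s,\ y\le m_s^2\}),$$
and let $w(x)=s$ for $m_s\le x<m_{s+1}$. For $s\ge j$, the block $w^{-1}(s)$ contains all but at most $m_s$ of $\pi_j(0),\ldots,\pi_j(m_s^2)$. The core $C$ contains infinitely many blocks, so $\overline{\mathbf d}_{\pi_j}(C)=1$. □

The next theorem shows that each qualification in Theorem 6(a) is needed.

**Theorem 7**

(a) *For each deterministic $\mathbf M$ there are $f\in\mathcal R$ and an encoding $\pi$ with $\overline{\mathbf D}_\pi(\mathbf M,f)=0$.*

(b) *Suppose that for each $f\in\mathcal R$, with probability 1, the probabilistic machine $\mathbf M$ $\mathbf{Bc}^*$-identifies $f$, or partially identifies $f$, or has on $f$ a core of upper density 1 under all encodings. Then there are $f\in\mathcal R$ and an encoding $\pi$ such that $\overline{\mathbf D}_\pi(\mathbf M,f)=0$ with probability 1.*

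(c) *For each probabilistic $\mathbf M$, with probability 1 there are $f\in\mathcal R$ and an encoding $\pi$ with $\mathbf D_\pi(\mathbf M,f)=0$.*

PROOF. Suppose first that for all $\sigma$ and $k$ there are $\tau\supseteq\sigma$, $x\ge|\tau|$ and $y$ with
$$\Pr\big[\varphi_{\mathbf M(\rho)}(x){\downarrow}\ne y\text{ for some }\rho\text{ with }\sigma\subseteq\rho\subseteq\tau\big]>1-2^{-k}.\tag{4}$$
Such witnesses can be found by search. Let $\sigma_0$ be empty. Given $\sigma_k$, find witnesses $\tau,x_k,y$ for $\sigma_k$ and $k$. Extend $\tau$ to a sequence $\sigma_{k+1}$ of length $x_k+2$ with value $y$ at $x_k$.

Then $f=\bigcup_k\sigma_k$ is recursive, and $W=\{x_k\mid k\in N\}$ is infinite, coinfinite and recursive. By the Borel–Cantelli lemma, with probability 1 we have $x_k\notin C^f_{|\sigma_k|}$ for all large $k$. In that case each core meets $W$ in a finite set. An encoding under which $W$ has density 1 then gives $\overline{\mathbf D}_\pi(\mathbf M,f)=0$.

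(a) If (4) has no witnesses for some $\sigma$ and $k$, then $\varphi_{\mathbf M(\tau)}$ has finite domain for all $\tau\supseteq\sigma$. All cores on $\sigma0^\infty$ are then finite. Otherwise the construction above applies.

(b) Call a set *large* if it meets every infinite r.e. set. A large r.e. set meets each infinite r.e. set in an infinite r.e. set. So any finite intersection of large r.e. sets is infinite. Also, a set of upper density 1 under all encodings is large, since each infinite r.e. set has an infinite, coinfinite recursive subset.

Fix $\sigma$ and $k$. By hypothesis, with probability 1 some conjecture on $\sigma0^\infty$, made at a time at least $|\sigma|$, has a large domain. Hence finitely many finite coin sequences, covering probability more than $1-2^{-k}$, each produce such a conjecture. Let $\tau\subseteq\sigma0^\infty$ include the inputs of these conjectures. Take $x\ge|\tau|$ in all their domains, and $y$ different from all their values at $x$. This gives (4).

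(c) Let $\mathcal E$ be the event that $\mathbf D_\pi(\mathbf M,f)>0$ for all $f\in\mathcal R$ and all $\pi$, and suppose $\Pr[\mathcal E]>0$. By the Lebesgue density theorem, we may build finitely many initial tosses into $\mathbf M$ and assume $\Pr[\mathcal E]>1/2$.

We construct $f$ and $\pi$ in stages. At stage $k$, let $\sigma$ be the part of $f$ already defined, and let $\ell$ be the number of elements already listed by $\pi$. Search for the following objects.

1. A sequence $\tau\supseteq\sigma$, and finite coin sequences $\xi_1,\ldots,\xi_r$ covering probability more than $1/2$, on which $\mathbf M(\tau)$ halts with outputs $q_1,\ldots,q_r$.
2. Pairwise disjoint finite sets $X_i\subseteq\mathrm{domain}(\varphi_{q_i})$ of unlisted numbers at least $|\tau|$, with $\mathrm{card}(X_i)>k\big(\ell+\sum_{j<i}\mathrm{card}(X_j)\big)$.

The search succeeds, because on $\mathcal E$ all but finitely many conjectures on $\sigma0^\infty$ have infinite domain. Extend $\tau$ to an initial segment of $f$ with $f(x)=\varphi_{q_i}(x)+1$ for $x\in X_i$. Let $\pi$ list $X_1,\ldots,X_r$ in turn, and then the least unlisted number.

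The resulting $f$ is recursive and $\pi$ is an encoding. If the tosses extend $\xi_i$, then $C^f_{|\tau|}$ misses $X_i$. It therefore occupies a fraction at most $1/(k+1)$ of the list up to the end of $X_i$. With probability at least $1/2$ this happens at infinitely many stages, and then $\mathbf D_\pi(\mathbf M,f)=0$. This contradicts $\Pr[\mathcal E]>1/2$. □

Part (b) leaves room for success with probability 1 if the core may depend on the encoding. $\mathbf{Bc}^*$-identification must then be given up, but part of it can be kept. Call $\mathbf M$ *nearly sound* on $f$ if, for all large $n$, there are only finitely many $x$ with $\varphi_{\mathbf M(f[n])}(x){\downarrow}\ne f(x)$.

We need a predictor that works from a bound on the least program. Running all unrefuted programs below the bound in parallel is a standard method (see Freivalds and Wiehagen (1979)). The version below waits until these programs appear to agree, and never revises a prediction.

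**Lemma 8** *There are partial recursive functions $\theta$ and $\theta'$ with the following properties, for every $f\in\mathcal R$.*

(a) *If $\theta(b,\sigma,x){\downarrow}$ and $\sigma\subseteq\tau$, then $\theta(b,\tau,x)=\theta(b,\sigma,x)$.*

(b) *For each $b\ge\mathrm{MinProg}(f)$ there are $n_b$ and $x_b$ such that, for all $x\ge x_b$, both $\theta(b,f[n],x)$ and $\theta'(b,f[n],x)$ are undefined when $n<n_b$ and equal $f(x)$ when $n\ge n_b$.*

(c) *For all large $n$, $\theta'(b,f[n],x)$ is undefined for all $b<\mathrm{MinProg}(f)$ and all $x$.*

PROOF. Let $\varphi_{i,x}$ be the restriction of $\varphi_i$ to $\{y\le x\mid\Phi_i(y)\le x\}$. Let $P(b,\rho,x)$ be the set of $i\le b$ for which $\varphi_{i,x}$ is compatible with $\rho$. Call $\rho$ *$(b,x)$-settled* if the functions $\varphi_{i,x}$ with $i\in P(b,\rho,x)$ are pairwise compatible.

To compute $\theta(b,\sigma,x)$, find the shortest $(b,x)$-settled $\rho\subseteq\sigma$, and diverge if there is none. Then dovetail $\varphi_i(x)$ for $i\in P(b,\rho,x)$ and return the first value found. To compute $\theta'(b,\sigma,x)$, first search for an $i\le b$ with $\sigma\subseteq\varphi_i$, and then compute $\theta(b,\sigma,x)$. Properties (a) and (c) follow directly.

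For (b), let $P_n$ be the set of $i\le b$ with $\varphi_i$ compatible with $f[n]$. Let $n_b$ be the least $n$ such that $\varphi_i\subseteq f$ for all $i\in P_n$. Every $P_n$ contains a program for $f$. So for $n<n_b$ it contains programs for two incompatible functions.

For all large $x$, these finitely many conflicts are visible in the $\varphi_{i,x}$, and $P(b,f[n],x)=P_n$ for every $n\le n_b$. For such $x$, the shortest $(b,x)$-settled initial segment of $f$ is $f[n_b]$, and the dovetailing returns $f(x)$. The preliminary search in $\theta'$ always succeeds, since $b\ge\mathrm{MinProg}(f)$. □

**Theorem 9** *There is a probabilistic IIM $\mathbf M$ for which, with probability 1, the following holds for all $f\in\mathcal R$. $\mathbf M$ **Ap**-identifies $f$, is nearly sound on $f$, and satisfies $\overline{\mathbf D}_\pi(\mathbf M,f)=1$ for every encoding $\pi$.*

PROOF. Each program is treated as a possible encoding and is given a random selection of blocks. A program that is not total can produce an infinite block, but any one block is unlikely to be selected.

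For each $j$ put $m^j_0=0$. Let $m^j_{s+1}$ be the least $m>m^j_s$, if there is one, such that $\Phi_j(y)\le m$ and $\varphi_j(y)<m$ for all $y\le(m_s^j)^2$. Let $w_j(x)$ be the largest $s$ for which $m^j_s$ exists and is at most $x$. Then $w_j(x)$ is a total recursive function of $j$ and $x$.

Let $(j_k,b_k)$, $k\ge1$, be a recursive list in which every pair occurs infinitely often. Choose $r_k<2^k$ uniformly and independently, and put
$$R_k=\{x\mid w_{j_k}(x)\equiv r_k\pmod{2^k}\}.$$
Thus $\Pr[x\in R_k]=2^{-k}$ for every $x$.

The conjecture $\mathbf M(\sigma)$ has $r_1,\ldots,r_{|\sigma|}$ built in. On $x<|\sigma|$ it returns $\sigma(x)$. On any other $x$ it takes the largest $k\le|\sigma|$ with $x\in R_k$ and computes $\theta'(b_k,\sigma,x)$, diverging if there is no such $k$. The cores have union $N$. Each conjecture uses finitely many bounds $b_k$, so $\mathbf M$ is nearly sound by Lemma 8(b) and (c).

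Fix $f$ and $\pi$. Take $k$ with $\varphi_{j_k}=\pi$ and $b_k\ge\mathrm{MinProg}(f)$, and let $Q=\bigcup_{l>k}R_l$. By Lemma 8(b),
$$R_k-Q\subseteq^*C^f_n\quad\text{for }n\ge\max(k,n_{b_k}).$$
The set $Q$ is independent of $r_k$, and $\Pr[x\in Q]\le2^{-k}$ for each $x$.

Write $m_s=m_s^{j_k}$ and $F_s=\{\pi(y)\mid y\le m_s^2\}$. If $s\equiv r_k\pmod{2^k}$, then all but at most $m_s$ elements of $F_s$ lie in $R_k$. Therefore
$$\overline{\mathbf D}_\pi(\mathbf M,f)\ \ge\ 1-\liminf_{\substack{s\to\infty\\ s\equiv r_k\ (\mathrm{mod}\ 2^k)}}\frac{\mathrm{card}(F_s\cap Q)}{\mathrm{card}(F_s)}.$$
Conditioning on $r_k$ and applying Fatou's lemma gives $\mathrm E\,\overline{\mathbf D}_\pi(\mathbf M,f)\ge1-2^{-k}$. Since $k$ can be arbitrarily large, $\overline{\mathbf D}_\pi(\mathbf M,f)=1$ with probability 1. There are only countably many pairs $(f,\pi)$, and Lemma 4 completes the proof. □

For the classical criteria **Ex** and **Bc**, machines that succeed with probability above $1/2$ are no stronger than deterministic ones (Pitt (1989)). By Theorems 7(a) and 9, even probability 1 differs from determinism here.

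## 5 Optimal Density in the Ap-criterion

We turn to lower density. In view of Theorem 7(c), we work with one encoding or with an effective family of them.

Call $\mathbf M$ *monotonic* if $A_n^f\subseteq A_{n+1}^f$ for all $f\in\mathcal R$ and all $n$; compare Jantke (1991) and Wiehagen (1991). For such a machine $C_n^f=A_n^f$, so each theory keeps every correct prediction of its predecessor. Definition 2 asks this only for chosen subsets of the correct predictions.

We first spread the experiments evenly over the unit interval, using the standard method of conditional expectations.

**Lemma 10** *For each effective family $\pi_0,\pi_1,\ldots$ there is a map $u:N\to[0,1)$ with the following properties. The relation $u(x)<q$ is decidable for rational $q$. For $0\le a\le b\le1$, the set $U[a,b)=\{x\mid a\le u(x)<b\}$ has uniform density $b-a$, and has lower and upper density $b-a$ under every $\pi_j$.*

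PROOF. Let $g(m)=\max(\{m\}\cup\{\pi_j(y)\mid j,y\le m\})$. Cut $N$ into consecutive blocks, giving the block that starts at $z$ the length $\max(\{1\}\cup\{\ell\mid g(\ell^2)<z\})$. The block lengths $\ell_0,\ell_1,\ldots$ tend to infinity. For $m\ge1$, a block containing some $\pi_j(y)$ with $j,y\le m$ has length at most $\sqrt m$.

For $x$ in block $k$, let $u(x)$ be the fractional part of $x\sqrt2+\gamma_k$. The shift $\gamma_k\in\{0,1/\ell_k,\ldots,(\ell_k-1)/\ell_k\}$ is chosen below.

The multiples of $\sqrt2$ are equidistributed modulo 1, uniformly over arcs. So for each $\eta>0$ there is a $c_\eta$ such that, among any $L$ consecutive numbers in one block, the number in $U[a,b)$ is within $\eta L+c_\eta$ of $(b-a)L$. An interval of length $L$ meets $o(L)$ blocks, uniformly in its position. This gives the claim about uniform density for every choice of shifts.

Suppose now that the shifts are independent and uniformly distributed. For $m\ge1$, $j\le m$ and $q\in\{0,1/m,\ldots,1\}$, let
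$$Z=\mathrm{card}(\{y<m\mid u(\pi_j(y))<q\}).$$
Call $(m,j,q)$ *bad* if $|Z-\mathrm EZ|\ge m^{7/8}$. The blocks contribute independently to $Z$. Their contributions lie in ranges $[0,n_k]$ with $\sum n_k=m$ and $n_k\le\sqrt m$. By the inequality of Hoeffding (1963), the triple is bad with probability at most
$$2\exp\Big(-2m^{7/4}\Big/\sum n_k^2\Big)\le2\exp(-2m^{1/4}).$$

Choose $m_0$ so that the expected number of bad triples with $m\ge m_0$ is below 1. Its conditional expectation given $\gamma_0,\ldots,\gamma_{k-1}$ is a uniformly computable real. Indeed, each triple depends on a known finite set of shifts, and conditioning multiplies the above bound by at most $\ell_0\cdots\ell_{k-1}$. We can therefore choose the shifts recursively, one at a time, keeping the conditional expectation below 1. Then no triple with $m\ge m_0$ is bad, since finitely many shifts would already force it to be bad.

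Finally, $\Pr[u(x)<q]$ is within $1/\ell_k$ of $q$ for $x$ in block $k$. So for fixed $j$ we have $\mathrm EZ=qm+o(m)$, uniformly in $q$. The chosen shifts thus give $Z=qm+o(m)$, and the claim about $\pi_j$ follows. □

A *limit recursive series* will mean a convergent series $\sum_i a_i$ whose terms form a limit recursive sequence of nonnegative rationals. The next proof realizes the terms as frequencies in a recursive sequence. This idea comes from Muchnik's theorem on limit frequencies (see Bienvenu, Muchnik, Shen and Vereshchagin (2010)). Giving each part of a partition its own bound on programs is the method of Fulk and Jain.

**Theorem 11** *Let $\sum_i a_i<1$ be a limit recursive series and $\pi_0,\pi_1,\ldots$ an effective family. There is a deterministic, monotonic IIM $\mathbf M$ such that, for every $f\in\mathcal R$:*

(a) *$\mathbf M$ **Ap**-identifies $f$ with $S_n^f=A_n^f$, and $A^f_{n+1}-A^f_n$ has positive uniform density for every $n$;*

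(b) *$\mathbf{UD}(\mathbf M,f)$ and all the $\mathbf D_{\pi_j}(\mathbf M,f)$ are at least $\sum_{i\ge\mathrm{MinProg}(f)}a_i$.*

PROOF. Take $u$ from Lemma 10 and a rational $\lambda$ with $\sum_i a_i<\lambda<1$. Let $v_b=\sum_{i<b}a_i$. By the limit lemma there are rationals $v_{b,x}$, recursive in $b$ and $x$, such that for each $b$ we have $v_{b,x}=v_b$ for all large $x$. Let $c(x)$ be the least $b\le x$ with $u(x)<v_{b+1,x}$, or $x$ if there is none. Then $c$ is recursive, and
$$c^{-1}(b)=^*U[v_b,v_{b+1})\quad\text{for each }b.\tag{5}$$
Partition $[\lambda,1)$ effectively into nonempty half-open intervals $J_{k,i}$, for $k,i\in N$, with rational endpoints. Define
$$\varphi_{\mathbf M(\sigma)}(x)=\begin{cases}\sigma(x),&\text{if }x<|\sigma|;\\ \theta(c(x),\sigma,x),&\text{if }x\ge|\sigma|\text{ and }u(x)<\lambda;\\ \varphi_i(x),&\text{if }x\ge|\sigma|\text{ and }u(x)\in J_{k,i}\text{ with }k<|\sigma|;\\ \text{undefined},&\text{otherwise.}\end{cases}$$

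By Lemma 8(a), a prediction at $x$ stays unchanged until it is replaced by the observed value. So $\mathbf M$ is monotonic, and the sets $A_n^f$ have union $N$. Let $e=\mathrm{MinProg}(f)$. Every $x>n$ with $u(x)\in J_{n,e}$ belongs to $A^f_{n+1}-A^f_n$. This proves (a).

Let $B\ge e$. By (5) and Lemma 8(b), we have $U[v_e,v_{B+1})\subseteq^*A_n^f$ once $n\ge\max(n_e,\ldots,n_B)$. Each density in (b) is therefore at least $a_e+\cdots+a_B$. Let $B$ tend to infinity. □

The converse loses no constant factor, and it holds for machines that are neither monotonic nor deterministic. Since tails tend to 0, it implies Theorem 13 of Fulk and Jain. Like their proof, it diagonalizes against conjectures whose domains are nearly as dense as possible.

**Theorem 12** *For each probabilistic IIM $\mathbf M$ and each encoding $\pi$ there is a limit recursive series $\sum_i a_i<1$ such that, for all large $e$, some $f\in\mathcal R$ satisfies*
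$$\mathrm{MinProg}(f)\le e\quad\text{and}\quad\mathrm E\,\mathbf D_\pi(\mathbf M,f)\le\sum_{i\ge e}a_i .$$

PROOF. We associate with $\mathbf M$ a real number $\alpha$ that $K$ can approximate from above. The error of this approximation will bound the density.

For $m>|\tau|^2$ put $X(\tau,m)=\{\pi(y)\mid y<m,\ \pi(y)\ge|\tau|\}$ and
$$\nu(\tau,m)=\frac1m\sum_{x\in X(\tau,m)}\Pr[\varphi_{\mathbf M(\tau)}(x){\downarrow}].$$
Let
$$\alpha(\sigma)=\sup\{\nu(\tau,m)\mid\tau\supseteq\sigma,\ m>|\tau|^2\},\qquad\alpha=\inf_\sigma\alpha(\sigma).$$
These numbers lie in $[0,1]$, and the relation $\alpha(\sigma)>q$ is r.e. in $\sigma$ and the rational $q$.

A *step with threshold $q$* extends a sequence $\rho$ as follows. Search for $\tau\supseteq\rho$, $m>|\tau|^2$ and $z$ such that
$$\frac1m\sum_{x\in X(\tau,m)}\Pr[\varphi_{\mathbf M(\tau)}(x){\downarrow}<z]>q.$$
Then append copies of $z$ to $\tau$, at least one, until the sequence is defined on all of $X(\tau,m)$. The search succeeds whenever $q<\alpha$.

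*Claim.* If $f$ is built from $\sigma$ by successive steps with thresholds $q_k<\alpha$, and $q_k\to q$, then
$$\mathrm E\,\mathbf D_\pi(\mathbf M,f)\le\alpha(\sigma)-q.\tag{6}$$

To prove the claim, let step $k$ find $\tau_k,m_k,z_k$. Fix $n$, and let $k$ be so large that $|\tau_k|>n$. A point $x\in X(\tau_k,m_k)$ can lie in $C_n^f$ only if $\varphi_{\mathbf M(\tau_k)}(x)=z_k$. Hence
$$\mathrm E\,\frac{\mathrm{card}(\{y<m_k\mid\pi(y)\in C_n^f\})}{m_k}\le\frac{|\tau_k|}{m_k}+\nu(\tau_k,m_k)-q_k\le\frac1{|\tau_k|}+\alpha(\sigma)-q_k.$$
Fatou's lemma gives $\mathrm E\,\mathbf d_\pi(C_n^f)\le\alpha(\sigma)-q$. Monotone convergence in $n$ gives (6).

Now list all finite sequences effectively as $\sigma_0,\sigma_1,\ldots$. Let $r_s$ be the least multiple of $2^{-s}$ that is at least $\min_{i\le s}\alpha(\sigma_i)$. The sequence $r_s$ is limit recursive and nonincreasing, with limit $\alpha$. Put $d_s=r_s+2^{-s}$.

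Let $f_{\sigma,q}$ be the possibly partial function built from $\sigma$ with constant rational threshold $q$. A program for it can be computed from $\sigma$ and $q$. So there is a strictly increasing recursive $h$ such that $h(s)$ bounds these programs for all $\sigma_i$ with $i\le s$ and all multiples $q$ of $2^{-s}$ in $[-1,1]$.

Choose $i\le s$ with $\alpha(\sigma_i)\le r_s$, and let $q$ be the largest multiple of $2^{-s}$ strictly below $\alpha$. Then $f=f_{\sigma_i,q}$ is total, $\mathrm{MinProg}(f)\le h(s)$, and (6) gives $\mathrm E\,\mathbf D_\pi(\mathbf M,f)\le d_s-\alpha$.

Put $a_{h(s+1)-1}=d_s-d_{s+1}$, and let all other terms be 0. This is a limit recursive series. For $h(s)\le e<h(s+1)$, its tail from $e$ equals $d_s-\alpha$. Replacing finitely many terms by 0 makes the sum less than 1. □

Say that $\mathbf M$ *guarantees* $\delta:N\to[0,1]$ under $\pi$ if, for all large $e$, every $f\in\mathcal R$ with $\mathrm{MinProg}(f)\le e$ satisfies $\mathrm E\,\mathbf D_\pi(\mathbf M,f)\ge\delta(e)$.

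Let $\mathbf m^K$ be the a priori probability relative to $K$ (see Li and Vitányi (2008)), scaled to have sum less than 1. It is approximable from below with oracle $K$, and every summable nonnegative sequence so approximable is $O(\mathbf m^K)$. Put
$$\omega(e)=\sum_{i\ge e}\mathbf m^K(i).$$
The unrelativized tails are discussed by Bienvenu and Shen (2011).

**Corollary 13** *Let $\pi$ be any encoding.*

(a) *Some IIM guarantees $\delta$ under $\pi$ iff there is a limit recursive series with $\delta(e)\le\sum_{i\ge e}a_i$ for all large $e$. The condition is the same for probabilistic, deterministic and monotonic machines.*

(b) *One monotonic IIM **Ap**-identifies every $f\in\mathcal R$ with $\mathbf{UD}(\mathbf M,f)$ and $\mathbf D_\pi(\mathbf M,f)$ at least $\omega(\mathrm{MinProg}(f))$. Every $\delta$ guaranteed by any IIM is $O(\omega)$.*

(c) *If $\eta$ is a nonincreasing limit recursive sequence of positive rationals tending to 0, then $\omega(e)/\eta(e)\to\infty$.*

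PROOF. Part (a) follows from Theorems 11 and 12, since setting finitely many terms to 0 brings the sum of a series below 1.

For (b), write $\mathbf m^K(i)=\sum_{s\ge i}p_{i,s}$ with nonnegative rationals $p_{i,s}$ that are limit recursive in $i$ and $s$. Put $a_s=\sum_{i\le s}p_{i,s}$. Then $\sum_sa_s<1$ and $\sum_{s\ge e}a_s\ge\omega(e)$, so Theorem 11 applies. Conversely, the terms of any limit recursive series are $O(\mathbf m^K)$, so its tails are $O(\omega)$.

For (c), let $\eta'(e)$ be the least integer power of 2 that is at least $\sqrt{\eta(e)}$. The differences $\eta'(i)-\eta'(i+1)$ form a limit recursive series with tails $\eta'(e)$. Hence $\sqrt\eta=O(\omega)$. □

Gao, Stephan and Zilles refuted the conjecture of Fulk and Jain on combining **Ap** with $\mathbf{Bc}^*$. The conjecture becomes true once positive lower density is required, even if that density may depend on the function.

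**Theorem 14** *Let $\mathbf M$ be deterministic and $\pi$ an encoding. Suppose that $\mathbf M$ $\mathbf{Bc}^*$-identifies $\mathcal R$, or partially identifies $\mathcal R$, or satisfies $\overline{\mathbf D}_\pi(\mathbf M,f)=1$ for all $f\in\mathcal R$. Then $\mathbf D_\pi(\mathbf M,f)=0$ for some $f\in\mathcal R$.*

PROOF. Fix $\sigma$ and $\eta>0$. Under each hypothesis, some $\tau$ with $\sigma\subseteq\tau\subseteq\sigma0^\infty$ has $\overline{\mathbf d}_\pi(\mathrm{domain}(\varphi_{\mathbf M(\tau)}))>1-\eta$. So $\alpha=1$ in the proof of Theorem 12. The thresholds $q_k=1-2^{-k}$ produce a recursive $f$, and (6) gives $\mathbf D_\pi(\mathbf M,f)=0$. □

The conflict disappears if conjectures may be undefined on a set of small density.

**Corollary 15** *For each rational $\epsilon\in(0,1)$ there are a recursive set $B$ of density $\epsilon$ and a deterministic IIM $\mathbf M$ with the following properties, for every $f\in\mathcal R$. $\mathbf M$ **Ap**-identifies $f$ and is nearly sound on $f$, we have $N-B\subseteq^*A_n^f$ for all large $n$, and*
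$$\mathbf{UD}(\mathbf M,f)\ge\epsilon\,\omega(\mathrm{MinProg}(f)),\qquad\overline{\mathbf D}(\mathbf M,f)\ge1-\epsilon.$$

PROOF. Multiply the series of Corollary 13(b) by $\epsilon$. Define $u$ and $c$ for it as in Theorem 11, using the identity encoding, and let $B=U[0,\epsilon)$.

The conjecture on $\sigma$ returns $\sigma(x)$ for $x<|\sigma|$. On the remaining $x\notin B$ it follows the machine of Theorem 6(b) for the identity encoding. On the remaining $x\in B$ it computes $\theta'(c(x),\sigma,x)$ if $c(x)\le|\sigma|$, and diverges otherwise.

Theorem 6(b) gives the claims about $N-B$ and $\overline{\mathbf D}$. Lemma 8(b) and (c) then give near soundness. The bound on $\mathbf{UD}$ follows from (5) and Lemma 8(b), as in Theorem 11. Lemma 4 gives **Ap**-identification. □

## 6 Further Considerations and Open Problems

Density depends on an encoding, but two conclusions above do not. The cores of Theorem 6(a) have upper density 1 under all encodings at once, and the optimal lower density of Corollary 13 is the same whichever encoding is chosen. The latter is a worst-case bound over the functions with a program at most $e$. A machine may do much better on particular functions.

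The proof of Theorem 6(a) uses coins only to obtain a weakly 1-generic sequence, so any oracle that computes such a sequence can replace them. We do not know whether any other oracle can.

In Theorem 9 the upper densities of the cores tend to 1. By Theorem 7(b), no machine can ensure with probability 1 that a single core has upper density 1 under all encodings. It remains open whether, with probability 1, each encoding can be given its own core of upper density exactly 1.

We also leave open whether one probabilistic machine can guarantee lower density of order $\omega$ under a fixed encoding while reaching upper density $1-\epsilon$ under all encodings.
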